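# Optimal Excess Risk Bounds for Pre-Trained Model Reusability Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of *synergistic learning*, which trains a task-model metric for model reusability evaluation (MRE) from $N_t$ tasks, $N_m$ pre-trained models and $N_S$ datasets per task. Ding et al. [2022] bound its excess risk by an empirical gradient term plus $\tilde O(1/\sqrt n+\sqrt{V/N_S}+1/N_S)$, in which $n=\min\{N_t,N_m\}$ and $V$ is the feature variance. Under the same assumptions, we prove the remainder $O(\log(1/\delta)/n+\rho)$ with probability $1-\delta$, simultaneously for all parameters and in every dimension. Here $\rho$ is the largest probability of a single ground-truth score. Without ties, the rate is thus quadratically faster and needs only one dataset per task. We show that it is minimax optimal. We also show that the tie term is necessary, so the earlier bound cannot hold uniformly in full generality, and we determine how far this term shrinks for Lipschitz models and convex parameter spaces.

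## 1 Introduction

A user of a model zoo must decide which pre-trained model to transfer, often from only a few examples. Ding et al. [2022] proposed to learn this decision in advance. Their synergistic learning method collects tasks and models, and trains a score to rank task-model pairs by transfer performance. Its training datasets are expensive, since generating one may require several providers to pool private data.

Their main theorem bounds the excess ranking risk by an empirical gradient norm plus

$$\tilde O\Big(\frac1{\sqrt{N_t}}+\frac1{\sqrt{N_m}}+\sqrt{\frac V{N_S}}+\frac1{N_S}\Big).\tag{1}$$

Reaching accuracy $\varepsilon$ with this bound takes $\tilde O(\varepsilon^{-2})$ models and $\tilde O(\varepsilon^{-3}+V\varepsilon^{-4})$ datasets. In this work, we ask what the correct remainder is under the same assumptions.

Two observations lead to the answer. First, the assumptions force the difference between any score function and the optimal one to be monotone in the ground-truth score. Second, the excess loss is then a mixture of kernels that become fixed weights times threshold functions once either argument is frozen. Our contributions are as follows.

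**Fast rate.** We replace (1) by $O(\log(1/\delta)/n+\rho)$, with no dependence on $N_S$, $V$ or the dimension, and no $\log n$ factor. We also replace the gradient norm by a smaller measure of stationarity.

**The role of ties.** The term $\rho$ improves to $\min\{\rho,d/n\}$ for Lipschitz models with $d$ parameters, and to $\min\{\rho,1/\sqrt n\}$ for convex parameter spaces.

**Lower bounds.** We match each of these terms up to constants. One of our examples shows that (1) can fail for a parameter chosen from the data.

**Data cost.** Without ties, $O(\varepsilon^{-1})$ models and $O(\varepsilon^{-1})$ datasets suffice, and no learner can use fewer in the worst case.

## 2 Problem Setup

In this section, we recall the setting of Ding et al. [2022] in a compact notation.

### 2.1 Small-Data MRE

A task $\mu$ is a distribution over observations, drawn from a task environment $\mathcal T$. A small dataset $S_\mu$ is sampled from $\mu$. A pre-trained model $h$ is drawn independently from a model environment $\mathcal M$. We call $x=(\mu,S_\mu,h)$ an *item* and denote its law by $P$.

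The ground-truth score is $v^*(x)=v^*(\mu,h)$, and smaller values mean better transfer. We write $x\prec x'$ when $v^*(x)<v^*(x')$. The *tie mass* is

$$\rho=\sup_{a\in\mathbb R}P(v^*=a).$$

It is zero whenever the ground-truth score has a continuous distribution.

The MRE model is $\hat v_\theta(x)=\hat v_\theta(S_\mu,h)$ with $\theta\in\Theta\subseteq\mathbb R^d$. For a margin $\gamma>0$, its loss is

$$r_\theta(x,x')=\mathbf I[x\prec x']\,[\Delta_\theta(x,x')+\gamma]_+,\qquad \Delta_\theta(x,x')=\hat v_\theta(x)-\hat v_\theta(x').$$

### 2.2 Synergistic Learning

The learner receives i.i.d. tasks $\mu_1,\dots,\mu_{N_t}$, conditionally independent datasets $S_{i1},\dots,S_{iN_S}$ from each $\mu_i$, and independent i.i.d. models $h_1,\dots,h_{N_m}$. Every item $X_{ijk}=(\mu_i,S_{ij},h_k)$ comes with its ground-truth score. Let $\hat P$ be the uniform distribution on this array, and let $n=\min\{N_t,N_m\}$.

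We write $Qf$ for the integral of $f$ under $Q$, and $Q^2=Q\otimes Q$. The expected and empirical risks are $P^2r_\theta$ and $\hat P^2r_\theta$. For the optimal parameter $\theta^*$, define

$$e_\theta=r_\theta-r_{\theta^*},\qquad \mathcal E(\theta)=P^2e_\theta,\qquad \hat{\mathcal E}(\theta)=\hat P^2e_\theta.$$

As in Ding et al. [2022], we set $\nabla r_\theta=\mathbf I[r_\theta>0]\nabla\Delta_\theta$. We use two measures of stationarity:

$$G(\theta)=\hat P^2\|\nabla r_\theta\|,\qquad \Gamma(\theta)=\sup_{\theta'\in\Theta}\langle \hat P^2\nabla r_\theta,\ \theta-\theta'\rangle.$$

The first is the gradient term of the earlier bound. The second is the usual first-order gap of the empirical risk.

## 3 Theoretical Analysis

In this section, we state our upper and lower bounds. Explicit constants and all proofs are in Section A.

We work under Assumption A.1. It bounds the parameters by $\beta_1$ and the gradients by $\beta_2$. On every pair $x\prec x'$, it requires that $\theta^*$ minimizes $\Delta_\theta$, and that $\Delta_\theta$ satisfies a star-convexity inequality with constant $\beta_3$. Ding et al. [2022] require this inequality on all pairs, and we call their stronger version *two-sided*.

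We call the model *Lipschitz* if every map $\theta\mapsto\hat v_\theta(x)$ is $\beta_2$-Lipschitz on $\Theta$. This is automatic for convex $\Theta$. Let $B=4\beta_1\beta_2$ for Lipschitz models, and $B=4\beta_1\beta_2\beta_3$ otherwise.

**Theorem 3.1.** *Under Assumption A.1, for any $N_S\ge1$, with probability at least $1-\delta$, all $\theta\in\Theta$ simultaneously satisfy*

$$\mathcal E(\theta)\le 2\beta_3\Gamma(\theta)+CB\Big(\frac{\log(3/\delta)}n+\tau\Big),$$

*in which $C$ is a universal constant and*

$$\tau=\begin{cases}\rho&\text{in general},\\ \min\{\rho,\ d/n\}&\text{if the model is Lipschitz},\\ \min\{\rho,\ 1/\sqrt n\}&\text{if $\Theta$ is convex and the assumption is two-sided}.\end{cases}$$

We draw three conclusions. First, when $\rho=O(1/n)$, the remainder has order $1/N_t+1/N_m$ in every dimension. This does not require the optimal model to rank correctly or to have zero risk. Second, $N_S$ and $V$ are absent in all three cases, whereas (1) does not vanish for bounded $N_S$. Finally, $\Gamma\le2\beta_1G$. Unlike $G$, the gap $\Gamma$ vanishes at every constrained stationary point when $\Theta$ is convex.

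The source of the fast rate is easy to state. With $u_\theta=\hat v_\theta-\hat v_{\theta^*}$, the optimality of $\theta^*$ says exactly that

$$x\prec x'\ \Longrightarrow\ u_\theta(x)\ge u_\theta(x').\tag{2}$$

Thus every superlevel set of $u_\theta$ is a threshold set of $v^*$, apart from one group of tied items. The standard entropy argument for monotone functions would give the rate $n^{-2/3}$. We reach $1/n$ by treating one level of the loss and one argument at a time, and averaging the resulting exponential moments.

We next show that the remainder is optimal. Call $\theta$ *fitted* if $G(\theta)=\hat{\mathcal E}(\theta)=0$. Such a parameter minimizes the empirical risk and has $\Gamma(\theta)=0$.

**Theorem 3.2.** *Fix $N_t,N_m,N_S\ge1$, $\beta_1,\beta_2>0$ and $\rho_0\in(0,1]$, and let $b=\beta_1\beta_2$. All instances below are Lipschitz and satisfy the two-sided Assumption A.1 with $\beta_3=1$.*

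1. *For any $\gamma>0$ and $\delta\in(0,1/4]$, there are two instances with $\rho=0$, sharing one model on an interval $\Theta$, with the following property. Every learner with output $\hat\theta\in\Theta$ has, on one of them and with probability greater than $\delta$,*
$$\mathcal E(\hat\theta)\ge\frac b8\min\Big\{1,\frac{\log(1/(2\delta))}n\Big\}.$$
*On the first instance, a fitted parameter with at least this excess risk exists with probability greater than $\delta$.*

2. *For any $\gamma>0$ and $d\ge2$, there is an instance in dimension $d$ with $\rho\le\rho_0$ on which, with probability at least $1/2$, some fitted $\theta$ has $\mathcal E(\theta)\ge\frac b{192}\min\{\rho_0,d/n\}$.*

3. *For $0<\gamma\le\frac b{108}\min\{\rho_0^2,1/n\}$, there is an instance with convex $\Theta$ and $\rho\le\rho_0$ on which, for every sample, some fitted $\theta$ has $\mathcal E(\theta)\ge\frac b{288}\min\{\rho_0,1/\sqrt n\}$.*

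The theorem of Ding et al. [2022] can be read as a statement about one fixed $\theta$. For that reading, we obtain the fast rate with no tie term at all (Theorem A.2). However, their proof takes a supremum over $\Theta$, and a guarantee for a learned parameter needs the simultaneous statement. Part 2 with $\rho_0=1$ and $d\ge n$ refutes that statement, since it gives constant excess risk at all sample sizes with $V\le1$. The gap in their proof is the Cauchy–Schwarz step that bounds a Rademacher average of gradients by a multiple of $\mathbb E|\sum_k\epsilon_k|$.

## 4 Learning Method

In this section, we turn the bound into a sampling plan and a stopping rule. The following is Theorem A.2(a) with $\eta=1$.

**Corollary 4.1.** *Suppose that Assumption A.1 holds and $\rho=0$. Take $N_S=1$ and $N_t=N_m=\lceil100B\log(3/\delta)/\varepsilon\rceil$. With probability at least $1-\delta$, the bound $\mathcal E(\theta)\le\varepsilon$ holds for every $\theta$ with $\Gamma(\theta)\le\varepsilon/(4\beta_3)$, and for every $\varepsilon/4$-minimizer of the empirical risk.*

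The guarantee holds for any optimizer and any number of passes over the data. If each dataset costs one joint query to the providers (`MQUERY`), the total is $O(B\varepsilon^{-1}\log(3/\delta))$ such queries, with no need to reduce the feature variance. By Theorem 3.2(1), this order is minimax optimal for Lipschitz models when $\varepsilon<b/8$ and $\delta\le1/4$.

## 5 Related Work

**Guarantees for MRE.** The setting and assumptions are due to Ding et al. [2022], who build on the gradient-based analysis of Foster et al. [2018]. Lemma A.3 is the empirical counterpart of their reduction from excess risk to gradients. We know of no later improvement of their bound.

**Fast rates.** Clémençon et al. [2008] obtain fast ranking rates under noise conditions and bounds on the complexity of the class. Li and Liu [2021] obtain rates of $1/n$ and faster for non-convex pairwise learning. They need a Polyak–Łojasiewicz condition, regularity of the gradients, and a sample size that grows with $d$. The optimistic rates of Srebro et al. [2010] require a smooth loss. None of these results gives our dimension-free bound for the hinge loss.

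**Stochastic convex optimization.** Shalev-Shwartz et al. [2010] and Feldman [2016] construct bad empirical minimizers that hide their loss on unseen examples. Parts 2 and 3 of Theorem 3.2 adapt this idea, and part 2 uses Feldman's idea of packing directions. Carmon et al. [2024] show that $O(d\varepsilon^{-1}\log(1/\varepsilon)+\varepsilon^{-2})$ samples suffice for all empirical minimizers of convex Lipschitz losses. Our $d/n$ term follows their use of lower tails of nonnegative variables on a net. We avoid the logarithm by letting the net depend on the level of the loss.

**Empirical processes.** Level-set decompositions and entropy bounds for monotone functions are classical [van der Vaart and Wellner, 1996], and isotonic regression is known to be easier without noise [Kotłowski et al., 2016]. Lemma A.4 combines shifted symmetrization [Liang et al., 2015, Zhivotovskiy and Hanneke, 2016] with the averaging argument of Hoeffding [1963]. Livni and Mansour [2019] control pairwise classes through their sections and obtain $1/\sqrt n$ rates. Lemma A.6 is a multiplicative version of that idea for task-model arrays.

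## 6 Limitations and Future Work

In this work, we determined the statistical remainder of synergistic learning under its original assumptions. Two limitations remain.

**Strength of the assumptions.** Our analysis shows that these assumptions are restrictive. They imply (2), and in the convex two-sided case they make every score difference affine in $\theta$ (Lemma A.7). The bounds therefore do not explain general deep MRE models. Section B gives one relaxation, and broader ones would be valuable.

**Scope of optimality.** Our lower bounds are worst-case statements, so more datasets per task may still help in particular environments. The convex-case tie term is shown to be optimal only among bounds free of $d$ and $\gamma$. We have not studied whether the factor $\beta_3$ in $B$ is needed for non-Lipschitz models.

## A Theoretical Results

In this section, we state Theorem 3.1 with explicit constants and prove both main theorems.

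### A.1 Full Version of Theorem 3.1

All functions are jointly measurable, and $\hat v_\theta(x)$ is differentiable in $\theta$ at every point of $\Theta$. Write

$$D_\theta(x,x')=\Delta_\theta(x,x')-\Delta_{\theta^*}(x,x')=u_\theta(x)-u_\theta(x').$$

**Assumption A.1.** *There are $\theta^*\in\Theta$ and constants $\beta_1,\beta_2>0$, $\beta_3\ge1$ such that, for all $\theta\in\Theta$ and all items $x,x'$:*

1. *Bounded parameters: $\|\theta\|\le\beta_1$.*
2. *Bounded gradients: $\|\nabla\hat v_\theta(x)\|\le\beta_2$.*
3. *Optimal parameter: if $x\prec x'$, then $D_\theta(x,x')\ge0$.*
4. *Generalized star-convexity: if $x\prec x'$, then $D_\theta(x,x')\le\beta_3\langle\nabla\Delta_\theta(x,x'),\theta-\theta^*\rangle$.*

*The assumption is two-sided if the inequality in condition 4 holds for all pairs.*

**Theorem A.2.** *Under Assumption A.1, fix $\eta\in(0,1]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*

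$$\mathcal E(\theta)\le(1+\eta)\hat{\mathcal E}(\theta)+B\Big(\frac{50\log(3/\delta)}{\eta n}+T\Big),\tag{3}$$

*in which $T$ is the smallest applicable value among:*

- *(a) $T=3\rho$, in general;*
- *(b) $T=50\,d\log(82/\eta)/(\eta n)$, if the model is Lipschitz;*
- *(c) $T=4/\sqrt n$, if $\Theta$ is convex and the assumption is two-sided.*

*For one $\theta$ fixed in advance, (3) holds with $T=0$ and the same probability. Moreover, we always have $\hat{\mathcal E}(\theta)\le\beta_3\Gamma(\theta)\le2\beta_1\beta_3G(\theta)$.*

**Remark.** Theorem 3.1 is the case $\eta=1$. Since $\hat{\mathcal E}\le B$, choosing $\eta=\min\{1,\sqrt{\log(3/\delta)/n}\}$ instead gives exactly the earlier leading term $2\beta_1\beta_3G(\theta)$. The remainder is then $O(B\sqrt{\log(3/\delta)/n})$ in case (c), and in case (a) when $\rho\le1/\sqrt n$.

### A.2 Proof of Theorem A.2

We begin with the deterministic part.

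**Lemma A.3.** *If $x\prec x'$, then $0\le e_\theta(x,x')\le D_\theta(x,x')\le B$. Moreover, $\hat{\mathcal E}(\theta)\le\beta_3\Gamma(\theta)\le2\beta_1\beta_3G(\theta)$.*

*Proof.* The hinge is nondecreasing and 1-Lipschitz, so condition 3 gives $0\le e_\theta\le D_\theta$. We have $\|\nabla\Delta_\theta\|\le2\beta_2$ and $\|\theta-\theta^*\|\le2\beta_1$. Hence $D_\theta\le B$, by condition 4 or by the Lipschitz property. Next, on every pair,

$$e_\theta\le\beta_3\langle\nabla r_\theta,\theta-\theta^*\rangle.\tag{4}$$

If $r_\theta=0$, the left side is nonpositive and the right side is zero. Otherwise $x\prec x'$ and $\nabla r_\theta=\nabla\Delta_\theta$, so condition 4 applies. Averaging (4) gives $\hat{\mathcal E}\le\beta_3\Gamma$, and the Cauchy–Schwarz and triangle inequalities give $\Gamma\le2\beta_1G$. □

For the rest of the proof, set

$$c=\frac\eta{10},\qquad \kappa=\frac{1+c}{1-c},\qquad \alpha=\frac{c(1-c)n}2.$$

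Then

$$\frac{\kappa^2}{1-2c}\le1+\eta,\qquad 1+\kappa\le3,\qquad \frac{1+\kappa}\alpha\le\frac{50}{\eta n},\qquad e^{2\kappa\alpha/n}\le\frac32.\tag{5}$$

For the first inequality, the left side is convex in $c$, equals $1$ at $c=0$, and is less than $2$ at $c=1/10$. The others follow directly from $c\le1/10$. By Markov's inequality, for any random variable $W$ and constant $H\ge0$,

$$\mathbb Ee^{\alpha W}\le3e^H\ \Longrightarrow\ \Pr\Big[(1+\kappa)W\le\frac{50(\log(3/\delta)+H)}{\eta n}\Big]\ge1-\delta.\tag{6}$$

For a class $\mathcal F$ of $[0,1]$-valued functions of one item, define

$$Z(\mathcal F,Q)=\sup_{f\in\mathcal F}(Pf-\kappa Qf),\qquad K(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E_\epsilon\exp\Big(c\sup_{f\in\mathcal F}\sum_{l=1}^n(\epsilon_l-c)f(x_l)\Big),$$

in which the $\epsilon_l$ are independent uniform signs. In our applications, suprema over $f$ can be restricted to rational thresholds, a finite set, or a countable dense subset of $\Theta$. They are therefore measurable.

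**Lemma A.4.** $\mathbb E\exp(\alpha Z(\mathcal F,\hat P))\le K(\mathcal F)$.

*Proof.* For injections $\pi:[n]\to[N_t]$ and $\sigma:[n]\to[N_m]$ and an index $j$, the items $X_{\pi(l),j,\sigma(l)}$, $l\in[n]$, are i.i.d. with law $P$. The average of their empirical measures over all $(\pi,\sigma,j)$ is $\hat P$. Since $Q\mapsto e^{\alpha Z(\mathcal F,Q)}$ is convex, it suffices to treat the empirical measure $P_n$ of an i.i.d. sample $Y_1,\dots,Y_n$.

Let $Y'_1,\dots,Y'_n$ be an independent copy. Jensen's inequality gives

$$\mathbb Ee^{\alpha Z(\mathcal F,P_n)}\le\mathbb E\exp\Big(\frac c2\sup_f\sum_l\big[f(Y_l')-f(Y_l)-cf(Y_l')-cf(Y_l)\big]\Big).$$

Randomly exchanging $Y_l$ and $Y_l'$ preserves the expectation and turns the summand into

$$(\epsilon_l-c)f(Y'_l)+(-\epsilon_l-c)f(Y_l).$$

Split the supremum in two and apply the Cauchy–Schwarz inequality. Each resulting factor is at most $K(\mathcal F)^{1/2}$. □

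We now bound $K$ for the classes that we need.

**Lemma A.5.**

1. *For any $[0,1]$-valued $q$, the class $\{q\,\mathbf I[v^*<a]:a\in[-\infty,\infty]\}$ has $K\le2$. The same holds with $>$ in place of $<$.*
2. *A finite class has $K(\mathcal F)\le|\mathcal F|$.*
3. *Let $\mathcal F=\{f_\theta:\theta\in\Theta\}$ satisfy $|f_\theta(x)-f_{\theta'}(x)|\le|\langle\phi(x),\theta-\theta'\rangle|$ with $\|\phi(x)\|\le1/(2\beta_1)$. Then $K(\mathcal F)\le\exp(c\sqrt{\pi n/8})$.*

*Proof.* For part 1, sort the points by $v^*$, reversing the order for the second class. The supremum is at most $M=\max_{0\le j\le n}M_j$, in which $M_j=\sum_{l\le j}(\epsilon_l-c)q(x_l)$. For $y\in[0,1]$,

$$\mathbb Ee^{2c(\epsilon_l-c)y}\le e^{2c^2y^2-2c^2y}\le1.$$

Thus $e^{2cM_j}$ is a nonnegative supermartingale starting at $1$. Its maximal inequality gives $\Pr(M\ge z)\le e^{-2cz}$, and so $\mathbb Ee^{cM}\le1+\int_0^\infty ce^{-cz}\,dz=2$.

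For part 2, bound the maximum of the exponentials by their sum, and use $\mathbb Ee^{c(\epsilon_l-c)y}\le1$.

For part 3, we use two known facts about bounded, separable, centered Gaussian processes $(U_t)$ and $(U'_t)$.

- The Tsirelson–Vitale inequality [Vitale, 1996] states that $\mathbb E\exp\sup_t(U_t-\frac12\mathbb EU_t^2)\le\exp\mathbb E\sup_tU_t$.
- The Sudakov–Fernique inequality [Vershynin, 2018] states that $\mathbb E\sup_tU_t\le\mathbb E\sup_tU'_t$ if $\mathbb E(U_t-U_s)^2\le\mathbb E(U'_t-U'_s)^2$ for all $s,t$.

Let $\xi_l$ be independent standard Gaussians with signs $\epsilon_l$, and let $\lambda=c\sqrt{\pi/2}$. Then $\mathbb E[\lambda\xi_l\mid\epsilon]=c\epsilon_l$, and $\lambda^2y^2/2\le c^2y$ on $[0,1]$. By Jensen's inequality, the expectation defining $K$ is at most

$$\mathbb E\exp\sup_\theta\sum_l\Big(\lambda\xi_lf_\theta(x_l)-\frac{\lambda^2}2f_\theta(x_l)^2\Big)\le\exp\Big(\lambda\,\mathbb E\sup_\theta\Big\langle\sum_l\xi_l\phi(x_l),\theta\Big\rangle\Big)\le e^{\lambda\sqrt n/2}.$$

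The first inequality uses the two facts in turn. The second uses $\|\theta\|\le\beta_1$ and $\mathbb E\|\sum_l\xi_l\phi(x_l)\|\le\sqrt n/(2\beta_1)$. □

The next lemma passes from single items to pairs. Say that $\mathcal F$ *$\zeta$-approximates* a function $g$ if some $f\in\mathcal F$ satisfies $f\le g$ everywhere and $Pg\le Pf+\zeta$.

**Lemma A.6.** *For each item $x$, let $\mathcal F_x$ and $\mathcal F'_x$ be non-random classes with $K\le K_0$. There is a random variable $W$ with $\mathbb Ee^{\alpha W}\le\frac32K_0$ and the following property. For every kernel $g$ such that $\mathcal F_x$ $\zeta$-approximates $g(\cdot,x)$ and $\mathcal F'_x$ $\zeta$-approximates $g(x,\cdot)$ for all $x$,*

$$P^2g\le\kappa^2\hat P^2g+(1+\kappa)(W+\zeta).$$

*Proof.* Define

$$W_1=\int Z(\mathcal F_x,\hat P)\,P(dx),\qquad W_2=\int Z(\mathcal F'_x,\hat P)\,\hat P(dx),\qquad W=\frac{W_1+\kappa W_2}{1+\kappa}.$$

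For each $x'$, the approximation property gives

$$Pg(\cdot,x')\le\kappa\hat Pg(\cdot,x')+Z(\mathcal F_{x'},\hat P)+\zeta.$$

Integrating under $P$ yields $P^2g\le\kappa(\hat P\otimes P)g+W_1+\zeta$. The same argument for $g(x,\cdot)$, integrated under $\hat P$, yields $(\hat P\otimes P)g\le\kappa\hat P^2g+W_2+\zeta$. Together they give the stated inequality.

By Jensen's inequality and Lemma A.4, $\mathbb Ee^{\alpha W_1}\le K_0$. In $W_2$, the class $\mathcal F'_{X_{ijk}}$ depends on the sample. To handle this, replace task $i$, its datasets, and model $k$ by fresh copies. The resulting measure $\hat P^{ik}$ has the law of $\hat P$ and is independent of $X_{ijk}$. At most a fraction $1/N_t+1/N_m\le2/n$ of the array has changed, so

$$Z(\mathcal F'_{X_{ijk}},\hat P)\le Z(\mathcal F'_{X_{ijk}},\hat P^{ik})+2\kappa/n.$$

Apply Lemma A.4 conditionally on $X_{ijk}$, and then Jensen's inequality over $(i,j,k)$. This gives $\mathbb Ee^{\alpha W_2}\le e^{2\kappa\alpha/n}K_0\le\frac32K_0$. Since $W$ is a convex combination of $W_1$ and $W_2$, the proof is complete. □

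Case (c) needs one more structural fact.

**Lemma A.7.** *If $\Theta$ is convex and Assumption A.1 is two-sided, then $D_\theta=\langle\nabla\Delta_{\theta^*},\theta-\theta^*\rangle$ on all pairs.*

*Proof.* Both sides of condition 4 change sign when $x$ and $x'$ are exchanged, so it holds with equality. Fix a pair and let $y(s)=D_{\theta^*+s(\theta-\theta^*)}(x,x')$. Then $y(s)=\beta_3sy'(s)$ on $(0,1]$, and therefore $y(s)=y(1)s^{1/\beta_3}$. Since $y'(0)$ exists, either $y(1)=0$ or $\beta_3=1$. In both cases $y(1)=y'(0)$, which is the claim. □

We are ready to prove the theorem. The three values of $T$ are non-random, so we may treat them separately.

**Case (a).** For $s\in[0,B]$, define

$$q_s(x,x')=\mathbf I[x\prec x']\,\mathbf I[\Delta_{\theta^*}(x,x')+\gamma+s>0],\qquad g_{\theta,s}=q_s\,\mathbf I[D_\theta>s].$$

For $D\ge0$, we have $[a+D]_+-[a]_+=\int_0^D\mathbf I[a+s>0]\,ds$. Hence Lemma A.3 gives

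$$e_\theta=\int_0^Bg_{\theta,s}\,ds.\tag{7}$$

The weight $q_s$ does not depend on $\theta$. For fixed $s$, take the classes

$$\mathcal F_x=\{q_s(\cdot,x)\mathbf I[v^*<a]\}_a,\qquad \mathcal F'_x=\{q_s(x,\cdot)\mathbf I[v^*>a]\}_a.$$

They have $K\le2$ by Lemma A.5.

We check that they $\rho$-approximate the sections of every $g_{\theta,s}$. Fix $x'$, let $A=\{x:u_\theta(x)>u_\theta(x')+s\}$, and let $a=\sup_Av^*$, with $\sup\emptyset=-\infty$. If $v^*(x)<a$, then $x\prec y$ for some $y\in A$, and (2) gives $x\in A$. Thus

$$\{v^*<a\}\subseteq A\subseteq\{v^*\le a\}.\tag{8}$$

So $q_s(\cdot,x')\mathbf I[v^*<a]$ lies below $g_{\theta,s}(\cdot,x')$, and their means differ by at most $P(v^*=a)\le\rho$. For the other section, fix $x$ and let $A'=\{x':u_\theta(x')<u_\theta(x)-s\}$. By (2), this set lies between $\{v^*>a'\}$ and $\{v^*\ge a'\}$ for $a'=\inf_{A'}v^*$, and the same conclusion follows.

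Lemma A.6 now gives $W_s$ with $\mathbb Ee^{\alpha W_s}\le3$ such that, for all $\theta$,

$$P^2g_{\theta,s}\le\kappa^2\hat P^2g_{\theta,s}+(1+\kappa)(W_s+\rho).$$

Let $\bar W=B^{-1}\int_0^BW_s\,ds$. Integrating and using (7),

$$\mathcal E(\theta)\le\kappa^2\hat{\mathcal E}(\theta)+(1+\kappa)B(\bar W+\rho)\qquad\text{for all }\theta.$$

Jensen's inequality gives $\mathbb Ee^{\alpha\bar W}\le3$. Then (5) and (6) with $H=0$ prove case (a).

**Case (b).** For $l\ge0$ and $s\in(2^{-l-1}B,2^{-l}B]$, let $\mathcal N_s\subseteq\Theta$ be a net of radius $c\beta_12^{-l}$, depending only on $l$. By the volume bound, we can take

$$|\mathcal N_s|\le(1+2^{l+1}/c)^d\le\big(3B/(cs)\big)^d.$$

The function $e_\theta$ is $2\beta_2$-Lipschitz in $\theta$. Thus each $\theta$ has a $\vartheta\in\mathcal N_s$ with $|e_\theta-e_\vartheta|\le cs$ everywhere, and

$$\mathbf I[e_\theta>s]\le\mathbf I[e_\vartheta>(1-c)s]\le\mathbf I[e_\theta>(1-2c)s].$$

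Apply Lemma A.6 with $\zeta=0$ to the finite classes of sections of the middle kernels. We obtain $W_s$ with $\mathbb Ee^{\alpha W_s}\le3(3B/(cs))^d$ such that, for all $\theta$,

$$P^2(e_\theta>s)\le\kappa^2\hat P^2\big(e_\theta>(1-2c)s\big)+(1+\kappa)W_s.$$

Integrating over $(0,B]$, with $\bar W$ defined as before, gives

$$\mathcal E(\theta)\le\frac{\kappa^2}{1-2c}\hat{\mathcal E}(\theta)+(1+\kappa)B\bar W.$$

Apply Jensen's inequality to $\alpha W_s-d\log(3B/(cs))$. It gives $\mathbb Ee^{\alpha\bar W}\le3e^H$ with

$$H=\frac dB\int_0^B\log\frac{3B}{cs}\,ds=d\log\frac{3e}c\le d\log\frac{82}\eta.$$

Then (5) and (6) prove case (b).

**Case (c).** Here $B=4\beta_1\beta_2$. Take the classes of sections of $\{e_\theta/B:\theta\in\Theta\}$. By Lemma A.7, they satisfy Lemma A.5(3), with $\phi$ the corresponding section of $\nabla\Delta_{\theta^*}/B$. Apply Lemma A.6 with $\zeta=0$, and then (6) with $H=c\sqrt{\pi n/8}$. The additional term is $50H/(\eta n)=5\sqrt{\pi/(8n)}\le4/\sqrt n$.

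For a fixed $\theta$, apply Lemma A.6 to the single kernel $e_\theta/B$, with $K_0=1$ and $\zeta=0$. The last claim of the theorem is Lemma A.3. □

### A.3 Proof of Theorem 3.2

In all instances, the scores depend on one index $z$, uniform on $[0,1)$. If $N_m\le N_t$, the index is the feature of the pre-trained model. Otherwise, each task is a point mass at an observation $z$, which every dataset reveals. In both cases, the index has under $\hat P$ the empirical distribution of $n$ i.i.d. uniform points, whatever the value of $N_S$. All features lie in $[0,1]$.

**Part 1.** Let $p=\frac12\min\{1,\log(1/(2\delta))/n\}$. Split $[0,1)$ into $I_0=[0,p)$ and two consecutive intervals $I_1,I_2$, each of length $(1-p)/2$. Let $\Theta=[-\beta_1,\beta_1]$, and let $\hat v_\theta$ equal $\beta_2\theta$ on $I_0$, $-b$ on $I_1$, and $b$ on $I_2$.

The first instance has $v^*(z)=z$ and $\theta^*=-\beta_1$. The second has $v^*(z)=z+\mathbf I[z\in I_0]$ and $\theta^*=\beta_1$. Both have $\rho=0$. Condition 3 holds because $I_0$ comes first in one order and last in the other. Condition 4 holds with equality because the model is affine.

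Excess losses are nonnegative, so we may count only some pairs. In the first instance, the pairs in $I_0\times I_1$ give

$$\mathcal E(\theta)\ge\tfrac12p(1-p)(b+\beta_2\theta).$$

In the second, the pairs in $I_2\times I_0$ give the same bound with $b-\beta_2\theta$. The excess risk is therefore at least $bp/4$ in the first instance if $\theta\ge0$, and in the second if $\theta<0$.

The event $\Omega$ that no training index falls in $I_0$ has probability $(1-p)^n>e^{-2pn}\ge2\delta$. On $\Omega$, the two instances produce identical labeled data. For any learner, possibly randomized, one of the events $\Omega\cap\{\hat\theta\ge0\}$ and $\Omega\cap\{\hat\theta<0\}$ has probability greater than $\delta$. This proves the first claim. On $\Omega$ every parameter is fitted, so $\theta=\beta_1$ proves the second.

**Part 2.** Let $m=d-1$ and $p=\min\{\rho_0/2,\ m/(4n)\}$. Set $v^*(z)=0$ on $[0,p)$ and $v^*(z)=z$ elsewhere, so that $\rho=p$. Split $[0,p)$ into $m$ equal cells.

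By volume comparison, a maximal subset of the unit ball of $\mathbb R^m$ with pairwise distances greater than $1/2$ has at least $2^m$ points. Lifting it to the upper unit hemisphere of $\mathbb R^d$ does not decrease distances. We thus obtain unit vectors $y_A$, indexed by $A\subseteq[m]$, with pairwise distances greater than $1/2$.

Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1/4,\infty)$, and has $|\psi'|\le5$. For $j\in[m]$, set $g_j(0)=0$ and

$$g_j(\theta)=\frac{\beta_2}6\|\theta\|\sum_{A\ni j}\psi\Big(\Big\|\frac\theta{\|\theta\|}-y_A\Big\|\Big).$$

The summands have disjoint supports away from the origin. There, $g_j$ is smooth with $\|\nabla g_j\|\le\beta_2(1+5)/6$. Hence $g_j$ is $\beta_2$-Lipschitz on $\mathbb R^d$. It is positively homogeneous of degree one, so $g_j(\theta)=\langle\nabla g_j(\theta),\theta\rangle$ for $\theta\ne0$.

Let $\Theta=\{0\}\cup\{\|\theta\|=\beta_1\}$ and $\theta^*=0$. Let $\hat v_\theta$ equal $g_j(\theta)$ on cell $j$, and $0$ outside $[0,p)$. To make the model smooth at the origin, multiply it by a smooth cutoff that vanishes near $0$ and equals $1$ for $\|\theta\|\ge\beta_1/2$. This changes neither the values on $\Theta$ nor the gradients on the sphere. Condition 3 holds since $g_j\ge0$, and condition 4 holds with equality on all pairs.

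The expected number of training indices in $[0,p)$ is at most $m/4$. By Markov's inequality, with probability at least $1/2$, the set $A$ of unvisited cells has $|A|\ge m/2$. Take $\theta=\beta_1y_A$. For $j\notin A$, the function $g_j$ vanishes near $\theta$, so $\theta$ is fitted. For $j\in A$, we have $g_j(\theta)=b/6$. Therefore

$$\mathcal E(\theta)=p(1-p)\frac{|A|}m\cdot\frac b6\ge\frac{bp}{24}\ge\frac b{192}\min\{\rho_0,d/n\}.$$

**Part 3.** Let $J$ be the smallest even integer that is at least $\max\{1/\rho_0,\sqrt n\}$. Then $J\le3\max\{1/\rho_0,\sqrt n\}$. Put $a=b/(6J)$, so that the condition on $\gamma$ gives $\gamma J\le a/2$. Let $v^*(z)=\lfloor Jz\rfloor$, which has $\rho=1/J\le\rho_0$.

Split $[0,1)$ into $4J^2$ equal cells, and let $j(z)$ be the cell containing $z$. Define

$$\Theta=\{(\theta_0,\dots,\theta_{4J^2}):\ 0\le\theta_0\le\beta_1/3,\ \ 0\le\theta_j\le\theta_0/J\text{ for }j\ge1\},$$

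$$\hat v_\theta(z)=(\gamma+a)v^*(z)+\frac{\beta_2}2\Big(\theta_{j(z)}-\frac{\theta_0v^*(z)}J\Big).$$

The set $\Theta$ is convex, and $\|\theta\|^2\le5\theta_0^2\le\beta_1^2$. The model is affine with gradient norm at most $\beta_2$. With $\theta^*=0$, every pair $z\prec z'$ has

$$D_\theta(z,z')\ge\frac{\beta_2}2\Big(\frac{\theta_0}J-\theta_{j(z')}\Big)\ge0.$$

Thus the two-sided assumption holds. Also, $r_{\theta^*}=0$ everywhere.

Let $U$ be the union of the unvisited cells in $[0,1/2)$. Its length is at least $1/2-n/(4J^2)\ge1/4$. Choose $\theta_0=\beta_1/3$, set $\theta_j=\theta_0/J$ on the cells of $U$, and set $\theta_j=0$ on the others. Then

$$\hat v_\theta(z)=\gamma v^*(z)+a\,\mathbf I[z\in U].$$

Every training pair has zero loss, so $\theta$ is fitted. Every pair with $z\in U$ and $z'\ge1/2$ has $z\prec z'$ and loss at least $a-\gamma J\ge a/2$. Hence

$$\mathcal E(\theta)\ge\frac14\cdot\frac12\cdot\frac a2=\frac b{96J}\ge\frac b{288}\min\{\rho_0,1/\sqrt n\}.\qquad\square$$

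## B Relaxing the Optimal Parameter Condition

In this section, we show that $\theta^*$ need not be optimal on pairs with nearly equal ground-truth scores. For $\omega\ge0$, call a pair *far* if $v^*(x')-v^*(x)>\omega$, and let $\rho_\omega=\sup_aP(a\le v^*\le a+\omega)$.

**Corollary B.1.** *Suppose that Assumption A.1 holds with condition 3 required only on far pairs. For fixed $\eta\in(0,1]$, with probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*

$$\mathcal E(\theta)\le2(1+\eta)\beta_1\beta_3G(\theta)+B\Big(\frac{50\log(3/\delta)}{\eta n}+4\rho_\omega\Big).$$

*Proof.* Let $e^\omega_\theta$ equal $e_\theta$ on far pairs and zero elsewhere. We still have $e_\theta\le B$, and the pairs $x\prec x'$ that are not far have probability at most $\rho_\omega$. Thus $\mathcal E(\theta)\le P^2e^\omega_\theta+B\rho_\omega$.

Repeat case (a) for $e^\omega_\theta$, restricting $q_s$ to far pairs. The inclusions (8) become $\{v^*<a-\omega\}\subseteq A\subseteq\{v^*\le a\}$, and similarly for $A'$. The approximation error is therefore at most $\rho_\omega$, and (3) holds for $e^\omega_\theta$ with $T=3\rho_\omega$. Finally, (4) holds on far pairs and gives $\hat P^2e^\omega_\theta\le2\beta_1\beta_3G(\theta)$. □

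In particular, if $v^*$ has a bounded density, the remainder is $O(\log(1/\delta)/n+\omega)$.
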